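\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\Rl}{R^{lazy}_\ell}

\title{More Gain, Still no Pain: Nystr\"om Kernel PCA with an Optimal Number of Kernel Evaluations for Every Spectrum}
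\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sterge, Sriperumbudur, Rosasco and Rudi showed that Nystr\"om kernel principal component analysis (PCA) retains the reconstruction error bound of exact kernel PCA. With $n$ observations and $m$ landmarks, their method evaluates the kernel $nm$ times. We prove a smaller error bound, under weaker conditions, for a one-pass Nystr\"om method that compares most observations with only a few landmarks. If the kernel is bounded by $\kappa$ and $\N$ is the effective dimension, an error of order $t\N(t)$ is reached with $O\big(t^{-1}(\kappa+\int_t^\infty\N(v)^2dv)\big)$ kernel evaluations in expectation. For every prescribed upper bound on the spectrum, we show that this trade-off is optimal up to universal constants among algorithms that access the data through the kernel. When the eigenvalues decay like $i^{-\alpha}$, the optimal error $n^{-(1-1/\alpha)}$ takes of order $n^{2/\alpha}$, $n\log n$ or $n$ evaluations according to whether $\alpha<2$, $\alpha=2$ or $\alpha>2$, in place of $n^{1+1/\alpha}$. For $\alpha>3$ the entire computation takes linear time.
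\end{abstract}

\section{Introduction}\label{Sec:intro}

How much computation does a given statistical accuracy require? For kernel methods, the usual answer comes from the Nystr\"om method \citep{WS01}. One selects $m$ landmarks among the $n$ observations and compares every observation with every landmark, which takes $nm$ kernel evaluations and $O(nm^2)$ operations. Sampling by leverage scores brings $m$ down to the effective dimension, up to a logarithm \citep{AM15,RCR15}.

\citet{SSRR19} carried out this program for kernel PCA (KPCA) \citep{SSM98}. Let $\lambda_i$ be the eigenvalues of the covariance operator $C$, let $\N_C(t)$ be its effective dimension, and let $\kappa$ bound the kernel. Their main theorem bounds the reconstruction error of $\ell$ Nystr\"om components, with high probability, by
\begin{equation}\label{Eq:old}
\N_C(t)\,(6\lambda_\ell+42t),
\end{equation}
provided that $t\gtrsim\kappa\log(n)/n$ and, for leverage score sampling, $m\gtrsim\N_C(t)\log n$. \citet{SS22} obtained a bound of the same form for centered KPCA, and \citet{H21} studied a related centered method. Sharper error bounds are known for exact PCA of sub-Gaussian data \citep{RW20,MW20}. On the computational side, the fast leverage score samplers of \citet{MM17} and \citet{RCCR18} use about $\N_C(t)$ kernel evaluations for each point that they examine. Reaching \eqref{Eq:old} by these methods therefore takes about $\kappa\N_C(t)/t$ evaluations.

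In this paper we improve both sides of this trade-off, and we determine how far the computational side can be improved. Theorem~\ref{main} replaces \eqref{Eq:old} by a smaller bound, in which the population error has coefficient one, and removes the factor $\log n$ from the condition on $t$. It also lowers the number of kernel evaluations to the order of
\[
\frac1t\Big(\kappa+\int_t^\infty\N_C(v)^2\,dv\Big).
\]
This is $o(\N_C(t)/t)$ as $t\to0$ for every $C$ of infinite rank. It amounts to a constant number of evaluations per observation whenever $\sum_ii\lambda_i<\infty$. Theorem~\ref{lower} gives a matching lower bound for every prescribed upper bound on the eigenvalues, with no logarithmic gap.

Our estimator differs from that of \citet{SSRR19}: it is PCA of a weighted set of landmarks. Its ingredients have precedents. The sampling rule is a version of online ridge leverage score sampling \citep{CMP16,CLV17}. We analyze it as a damped form of randomly pivoted Cholesky \citep{CETW25} implemented by rejection \citep{EM23}. The idea of following the expected decrease of the residual operator is taken from \citet{CETW25}; see \citet{E26} for high probability bounds on the undamped algorithm. The saving comes from abandoning an acceptance test as soon as its outcome is known. This is the squeeze principle of random variate generation \citep{D86}, which \citet{LSJ16} used for determinantal sampling. What we add is the analysis of the error and cost of the resulting method, and the proof that its number of evaluations is optimal.

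We note that lower bounds on kernel evaluations, based on block diagonal Gram matrices, were developed by \citet{CMS15} and \citet{FWY19}. The latter show that ridge regression on a worst-case Gram matrix needs $n$ times the effective dimension, and they ask about lower bounds for KPCA. Our construction is also block diagonal, but it concerns the population error and has to account for all scales of the spectrum at once. For a kernel with values in $\{0,1\}$, the problem resembles sorting random items into equivalence classes, for which \citet{DGJ16} gave distribution-dependent upper bounds.

Section~\ref{Sec:notation} fixes notation and Section~\ref{Sec:method} describes the method. The results are stated in Section~\ref{Sec:results} and proved in Section~\ref{Sec:proofs}, with two auxiliary facts left to the appendix.

\section{Definitions and Notation}\label{Sec:notation}

We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. The relation $a\lesssim b$ means $a\le cb$ for a constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants are universal, except in statements on polynomial or exponential decay, where they may depend on $\kappa$ and the decay parameters. For a real random variable $Z$, $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$.

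For $f,g$ in a Hilbert space, $f\otimes g$ is the operator $h\mapsto\inner{g}{h}f$. The Hilbert--Schmidt norm is $\hs{\cdot}$, and $\preceq$ is the positive semidefinite order. Functions of self-adjoint operators are defined spectrally. For a positive compact operator $S$, $P^\ell(S)$ is the orthogonal projector onto the span of eigenvectors of its $\ell$ largest positive eigenvalues. Ties are broken by any measurable rule, and all positive eigenvalues are used if there are fewer than $\ell$.

\section{Kernel PCA by Lazy Nystr\"om Sampling}\label{Sec:method}

We make a single assumption. In particular, the kernel need not be strictly positive definite and eigenvalues need not be simple.

\begin{assumption}\label{assum}
$\X$ is a separable topological space, and $\Hk$ is a separable reproducing kernel Hilbert space on $\X$ whose kernel $k$ is continuous and satisfies $\sup_xk(x,x)\le\kappa$. The observations $X_1,\dots,X_n$ are independent with law $\Pb$.
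\end{assumption}

\subsection{KPCA and its Reconstruction Error}

Let $\Phi(x)=k(\cdot,x)$, and let $C=\int\Phi(x)\otimes\Phi(x)\,d\Pb(x)$ be the uncentered covariance operator. We exclude the trivial case $C=0$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if necessary, have sum at most $\kappa$. Corresponding orthonormal eigenfunctions are denoted by $\phi_i$. The reconstruction error of a bounded operator $P$ is
\[
R(P)=\int\|\Phi(x)-P\Phi(x)\|_\Hk^2\,d\Pb(x).
\]
It equals $\tr((I-P)C)$ when $P$ is an orthogonal projector. Among projectors of rank at most $\ell$, its minimum is $R_{C,\ell}=R(P^\ell(C))=\sum_{i>\ell}\lambda_i$. For $t>0$ and $j\in\{2,3\}$, define
\begin{equation}\label{Eq:Q}
\N_C(t)=\sum_i\frac{\lambda_i}{\lambda_i+t},\qquad
\Q_{j,C}(t)=\frac1t\Big(\kappa+\int_t^\infty\N_C(v)^j\,dv\Big).
\end{equation}
The functions $\N_C(t)$ and $t\Q_{j,C}(t)$ are nonincreasing, while $t\N_C(t)$ is nondecreasing and at most $\kappa$.

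\subsection{Approximate Kernel PCA using Weighted Landmarks}

Fix $t>0$ and put $\beta=nt/\kappa$. Let $U_1,\dots,U_n$ be uniform on $(0,\kappa)$, independent of each other and of the data. Starting from $S_0=0$, define recursively
\[
B_s=t(S_s+tI)^{-1},\qquad r_s(x)=\inner{\Phi(x)}{B_s\Phi(x)}\in[0,\kappa].
\]
The point $X_{s+1}$ becomes a landmark if $U_{s+1}<r_s(X_{s+1})$. In that case it receives the weight $w=\kappa/(n\,r_s(X_{s+1}))$, and $S_{s+1}=S_s+w\,\Phi(X_{s+1})\otimes\Phi(X_{s+1})$. Otherwise $S_{s+1}=S_s$. At the end we have landmarks $\tilde X_1,\dots,\tilde X_m$ with weights $w_1,\dots,w_m$. The estimator is $P^\ell(S_n)$, and we denote its error by
\[
\Rl=R(P^\ell(S_n)).
\]
The method uses $\kappa$ and $t$, and no information on the spectrum.

\subsubsection{Lazy Evaluation of the Scores}

Computing $r_s(x)$ in full would take one kernel evaluation per landmark. We only need to know whether it exceeds $U_{s+1}$. We maintain a lower triangular matrix $\mathbf L$ with one row per landmark, and treat a new pair $(x,U)$ as follows.
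\begin{enumerate}
\item Set $\rho=k(x,x)$.
\item Go through the current landmarks $j=1,2,\dots$ in order of arrival. As long as $U<\rho$, compute
\[
z_j=\frac1{L_{jj}}\Big(k(x,\tilde X_j)-\sum_{i<j}L_{ji}z_i\Big)
\]
and replace $\rho$ by $\rho-z_j^2$.
\item If all landmarks have been used and still $U<\rho$, accept $x$ with weight $\kappa/(n\rho)$, and append the row $(z_1,z_2,\dots,\sqrt{(1+\beta)\rho})$ to $\mathbf L$. Otherwise discard $x$.
\end{enumerate}

\begin{proposition}\label{impl}
Steps 1--3 produce the landmarks and weights defined above. If $X_{s+1}$ is a landmark, a later pair $(x,U)$ is compared with it if and only if $U<r_s(x)$. Moreover, let $\mathbf M=[\sqrt{w_iw_j}\,k(\tilde X_i,\tilde X_j)]_{i,j\le m}$. Orthonormal eigenvectors $\mathbf a$ of $\mathbf M$ with eigenvalues $\tilde\lambda>0$ give the eigensystem of $S_n$ through $\tilde\phi=\tilde\lambda^{-1/2}\sum_j\sqrt{w_j}\,a_j\Phi(\tilde X_j)$.
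\end{proposition}

All kernel values in $\mathbf M$ are computed during the pass. As is customary, we charge $O(m^3)$ operations for its eigendecomposition. The method stores $m$ points and $O(m^2)$ numbers.

\section{Computational vs.~Statistical Trade-Off: Main Results}\label{Sec:results}

Let $\mathsf{ev}$ be the number of kernel evaluations made by the method. Let $\mathsf{op}$ be the number of other operations, including the eigendecomposition. Probabilities and expectations are over the data and the $U_s$.

\begin{theorem}\label{main}
Suppose Assumption~\ref{assum} holds. Let $\ell\ge1$, $t\ge2\kappa/n$ and $\beta=nt/\kappa$. Then:

\noindent(i) $\E\Rl\le5\,\N_C(t)(\lambda_{\ell+1}+t)$.

\noindent(ii) If $t\le\lambda_1$, $0<\delta<1$ and $\varepsilon:=\sqrt{\kappa\log(4/\delta)/(nt)}\le\frac13$, then with probability at least $1-\delta$,
\begin{equation}\label{Eq:new}
\Rl\le R_{C,\ell}+t\N_C(t)+12\,\varepsilon\,\N_C(t)(\lambda_{\ell+1}+2t)\le\N_C(t)(5\lambda_{\ell+1}+10t).
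\end{equation}

\noindent(iii) The cost satisfies
\[
\E\,\mathsf{ev}\le3\beta^2\Q_{2,C}(t),\qquad
\E\,\mathsf{op}\lesssim\beta^3\Q_{3,C}(t),\qquad
\E m\le1+3\beta\log\det(I+C/t).
\]
\end{theorem}

Theorem 4.1 of \citet{SSRR19} gives \eqref{Eq:old} for $n>3$ and $\frac{9\kappa}{n}\log\frac n\delta\le t\le\lambda_1$ under uniform sampling, and for a smaller range of $t$ under leverage score sampling. In both cases $\varepsilon\le\frac13$, so \eqref{Eq:new} applies and is smaller than \eqref{Eq:old}. To obtain the last expression in \eqref{Eq:new}, it suffices to run the method on the first $\lceil9\kappa\log(4/\delta)/t\rceil$ observations, so that $\beta\le1+9\log(4/\delta)$.

For fixed $\delta$, the cost is then of order $\Q_{2,C}(t)$ evaluations and $\Q_{3,C}(t)$ operations. On a sample of size $\kappa/t$, the earlier method uses $\kappa\N_C(t)/t$ evaluations and $\kappa\N_C(t)^2/t$ operations, up to logarithms. Our costs are never of larger order, since $\N_C(v)\le\N_C(t)\wedge(\kappa/v)$ for $v\ge t$. Neither is the number of landmarks, since $\log\det(I+C/t)\le\N_C(t)(1+\log(1+\lambda_1/t))$. The size of the gain can be read from Proposition~\ref{integral}, which gives
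\[
t\,\Q_{2,C}(t)\le\kappa+8\sum_{0\le j<\N_C(t)/2}R_{C,j}.
\]
As $t\to0$, the right side is $o(\N_C(t))$ if $C$ has infinite rank, and it stays bounded if $\sum_ii\lambda_i<\infty$.

We next show that $\Q_2$ cannot be improved within the following class of procedures. The class contains exact KPCA, the method of \citet{SSRR19}, pivoted Cholesky methods and the method of Section~\ref{Sec:method}.

\begin{definition}
An \emph{evaluation algorithm} requests entries $k(X_i,X_j)$, possibly adaptively and at random, and has no other access to the kernel or the data. It returns a matrix $\mathbf A\in\R^{n\times n}$, which represents the operator $\hat P=\sum_{i,j}A_{ij}\Phi(X_i)\otimes\Phi(X_j)$.
\end{definition}

Let $\mu_1\ge\mu_2\ge\dots\ge0$ satisfy $\sum_i\mu_i\le\kappa$. Let $\mathcal P_\mu$ be the class of pairs $(k,\Pb)$ that satisfy Assumption~\ref{assum} and $\lambda_i\le\mu_i$ for all $i$. Define $\N_\mu$ and $\Q_{j,\mu}$ by \eqref{Eq:Q}, with $\mu_i$ in place of $\lambda_i$. Algorithms are allowed to depend on $\mu$.

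\begin{theorem}\label{lower}
Let $t>0$ satisfy $\N_\mu(t)\ge8$, and consider an evaluation algorithm with any sample size $n$. Suppose that its expected number of requests is at most $\Q_{2,\mu}(t)/4000$ on every member of $\mathcal P_\mu$, or that $n\le\kappa/(2t)$. Then
\[
\sup_{\mathcal P_\mu}\E R(\hat P)\ge\frac{t\,\N_\mu(t)}{288}.
\]
\end{theorem}

Here $\hat P$ may have any rank, need not be a projector, and may involve observations that were never queried. The two theorems together describe the error attainable with given resources. Let $\mathcal M_\mu(n,q,\ell)$ be the infimum of $\sup_{\mathcal P_\mu}\E R(\hat P)$ over evaluation algorithms with sample size $n$ that, on every member of $\mathcal P_\mu$, make at most $q$ requests in expectation and return an orthogonal projector of rank at most $\ell$.

\begin{corollary}[Arbitrary decay of eigenvalues]\label{minimax}
Let $q>0$ and $t_*=\min\{t\ge\kappa/n:\Q_{2,\mu}(t)\le q\}$. If $\N_\mu(t_*)\ge8$, then, with universal constants,
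\[
t_*\N_\mu(t_*)+\sum_{i>\ell}\mu_i\ \lesssim\ \mathcal M_\mu(n,q,\ell)\ \lesssim\ t_*\N_\mu(t_*)+\sum_{i>\ell/2}\mu_i.
\]
If also $\ell\ge2\N_\mu(t_*)$, then $\mathcal M_\mu(n,q,\ell)\asymp t_*\N_\mu(t_*)$.
\end{corollary}

We now turn to the two regimes considered by \citet{SSRR19}. In both, $\theta>0$ controls the growth of $\ell$, $n$ is large, and the method is run on the first $\nu=\lceil n^{\theta\wedge1}\rceil$ observations with $t=2\kappa/\nu$.

\begin{corollary}[Polynomial decay of eigenvalues]\label{poly}
Suppose $\lambda_i\le\bar Ai^{-\alpha}$ with $\alpha>1$, and let $\ell=\lceil n^{\theta/\alpha}\rceil$. Put
\[
\Psi_j(\nu)=\begin{cases}\nu^{j/\alpha},&\alpha<j,\\ \nu\log\nu,&\alpha=j,\\ \nu,&\alpha>j.\end{cases}
\]
(i) $\E\Rl\lesssim\nu^{-(1-1/\alpha)}$.

\noindent(ii) $\E\,\mathsf{ev}\lesssim\Psi_2(\nu)$, $\E\,\mathsf{op}\lesssim\Psi_3(\nu)$ and $\E m\lesssim\nu^{1/\alpha}$.

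\noindent(iii) An evaluation algorithm that attains the rate in (i) uniformly over this class makes $\gtrsim\Psi_2(\nu)$ expected requests in the worst case, whatever its sample size.
\end{corollary}

\begin{remark}\label{rem}
(i) For $\theta\ge1$, Corollary 4.2 of \citet{SSRR19} gives the error $(\log n/n)^{1-1/\alpha}$. With leverage scores it uses $n^{1+1/\alpha}$ evaluations and $n^{1+2/\alpha}$ operations, up to logarithms. Corollary~\ref{poly} removes the logarithm from the error and lowers the two exponents to $1\vee\frac2\alpha$ and $1\vee\frac3\alpha$. Both are strictly smaller for every $\alpha>1$. The logarithm in the number of evaluations at $\alpha=2$ is necessary.

(ii) Let $\theta<1$ and $\lambda_i\asymp i^{-\alpha}$. Use $t=n^{-\theta}/\log n$ and $\lceil n^\theta\log^3n\rceil$ observations, which multiplies the cost by a power of $\log n$. For fixed $\delta$ we then have $\varepsilon=O(1/\log n)$, and \eqref{Eq:new} gives $\Rl\le(1+o(1))R_{C,\ell}$. The bound \eqref{Eq:old} only reaches a constant multiple of $R_{C,\ell}$.
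\end{remark}

\begin{corollary}[Exponential decay of eigenvalues]\label{expo}
Suppose $\lambda_i\le\bar Be^{-\tau i}$ with $\tau>0$, and let $\ell=\lceil\frac\theta\tau\log n\rceil$.

\noindent(i) $\E\Rl\lesssim\nu^{-1}\log\nu$.

\noindent(ii) $\E\,\mathsf{ev}+\E\,\mathsf{op}\lesssim\nu$ and $\E m\lesssim\log^2\nu$.

\noindent(iii) An evaluation algorithm that attains the rate in (i) uniformly over this class makes $\gtrsim\nu$ expected requests in the worst case.
\end{corollary}

For $\theta\ge1$ the error improves from $n^{-1}\log^2n$ to $n^{-1}\log n$, and it is obtained in linear time. For $\theta<1$, the choice in Remark~\ref{rem}(ii) improves the earlier rate $n^{-\theta}\log n$ to $n^{-\theta}$.

\section{Proofs}\label{Sec:proofs}

Let $\E_s$ denote conditional expectation given $(X_i,U_i)_{i\le s}$. Put
\[
\eta=\frac1{1+\beta},\qquad A_s=B_s^{1/2}CB_s^{1/2}.
\]
Let $y_s=B_s^{1/2}\Phi(X_{s+1})/\sqrt{r_s(X_{s+1})}$ if $X_{s+1}$ is accepted, and $y_s=0$ otherwise. Thus $\|y_s\|\in\{0,1\}$. A point $x$ is accepted with probability $r_s(x)/\kappa$, which vanishes only if $\Phi(x)=0$. Therefore
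\begin{equation}\label{Eq:mean}
\E_s[y_s\otimes y_s]=A_s/\kappa,\qquad\E_s[S_{s+1}-S_s]=C/n.
\end{equation}
Since $\kappa/n=t/\beta$, we have
\begin{equation}\label{Eq:Sstep}
S_{s+1}-S_s=\frac t\beta B_s^{-1/2}(y_s\otimes y_s)B_s^{-1/2}\preceq\frac1\beta(S_s+tI).
\end{equation}
It follows that $B_{s+1}^{-1}=B_s^{-1/2}(I+\beta^{-1}y_s\otimes y_s)B_s^{-1/2}$, and hence
\begin{equation}\label{Eq:Bstep}
B_{s+1}=B_s^{1/2}(I-\eta\,y_s\otimes y_s)B_s^{1/2}.
\end{equation}

\subsection{Proof of Proposition~\ref{impl}}

If $\tilde X_j=X_{s+1}$, put $u_j=B_s\Phi(\tilde X_j)/\sqrt{(1+\beta)r_s(\tilde X_j)}$. By \eqref{Eq:Bstep}, $B_{s+1}=B_s-u_j\otimes u_j$, so that $B_s=I-\sum_{i<j}u_i\otimes u_i$. The reproducing property gives
\[
r_s(x)=k(x,x)-\sum_{i<j}u_i(x)^2,\qquad
u_j(x)=\frac{k(x,\tilde X_j)-\sum_{i<j}u_i(\tilde X_j)u_i(x)}{\sqrt{(1+\beta)r_s(\tilde X_j)}}.
\]
By induction, $z_j=u_j(x)$, and the value of $\rho$ just before the comparison with $\tilde X_j$ is $r_s(x)$. These values are nonincreasing, so stopping early does not change the decision. This proves the first two claims. For the last, let $Z\mathbf a=\sum_j\sqrt{w_j}a_j\Phi(\tilde X_j)$ and note that $S_n=ZZ^*$ and $\mathbf M=Z^*Z$.\qed

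\subsection{Proof of Theorem~\ref{main}}

Write
\[
N=\N_C(t),\qquad h=\lambda_{\ell+1}+t,\qquad\Pi=I-P^\ell(C),\qquad T_s=\Pi S_s\Pi.
\]
For $i>\ell$ we have $\lambda_i\le h\lambda_i/(\lambda_i+t)$. Consequently
\begin{equation}\label{Eq:tail}
R_{C,\ell}\le Nh,\qquad\hs{\Pi C}^2\le\lambda_{\ell+1}R_{C,\ell}\le Nh^2.
\end{equation}

We start with a deterministic bound. The projector $\tilde\Pi=I-P^\ell(S_n)$ commutes with $B_n^{-1}=I+S_n/t$, and $C=B_n^{-1/2}A_nB_n^{-1/2}$. Hence
\[
\Rl=\tr(\tilde\Pi C)=\tr(A_n\tilde\Pi)+t^{-1}\tr(A_n\tilde\Pi S_n).
\]
The $j$th eigenvalue of the positive operator $\tilde\Pi S_n$ is the $(\ell+j)$th eigenvalue of $S_n$. By the min-max principle it is at most the $j$th eigenvalue of $T_n$, because the range of $\Pi$ has codimension at most $\ell$. For any $\zeta\ge0$ we have $A_n/t\preceq\zeta I+(A_n/t-\zeta I)_+$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Eq:det}
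\Rl\le\tr A_n+\zeta\tr T_n+\hs{(A_n/t-\zeta I)_+}\,\hs{T_n}.
\end{equation}
The terms on the right are controlled by Lemmas~\ref{lem:A} and~\ref{lem:T}, which follow this proof. In Lemma~\ref{lem:A}, note that $v_n=t(1+p/\beta)$ and $\N_C(v_n)\le N$.

\medskip\noindent$(i)$ Since $\beta\ge2$, Lemma~\ref{lem:A} gives $\E\tr A_n\le\frac32tN$ and $\E\tr A_n^2\le9t^2N$. Take $\zeta=0$ in \eqref{Eq:det} and use Lemma~\ref{lem:T}(i):
\[
\E\Rl\le\tfrac32tN+3\sqrt N\sqrt{\tfrac54Nh^2}\le5Nh.
\]

\noindent$(ii)$ Put $p=\varepsilon\beta=\log(4/\delta)/\varepsilon$ and $\zeta=(1+\varepsilon)e^\varepsilon$. The hypotheses imply $4\le p\le\beta$, $\beta\ge12$ and $N\ge\frac12$. We apply Markov's inequality to four moment bounds from the lemmas, each time with failure probability $e^{-p\varepsilon}=\delta/4$. With probability at least $1-\delta$,
\begin{align*}
\tr A_n&\le\zeta tN,&\tr T_n&\le\zeta R_{C,\ell}+(e^\varepsilon-1)t,\\
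\tr A_n^p&\le\tfrac94(\zeta t)^pN,&\hs{T_n}&\le(e^\varepsilon-1)t+e^\varepsilon t\sqrt N+\tfrac{13}{12}\zeta\sqrt Nh.
\end{align*}
For $\varepsilon\le\frac13$ we have $\zeta\le1.87$, and convexity gives $e^\varepsilon-1\le1.2\varepsilon$, $\zeta-1\le2.6\varepsilon$ and $\zeta^2-1\le7.4\varepsilon$. Together with \eqref{Eq:tail} and $N\ge\frac12$, this yields
\[
\tr A_n\le tN+2.6\,\varepsilon tN,\qquad
\zeta\tr T_n\le R_{C,\ell}+\varepsilon N(7.4h+4.5t),\qquad
\hs{T_n}\le\sqrt N(2.1h+2t).
\]
For $x\ge1$ we have $x^{p/4}\ge1+\frac p4(x-1)\ge\sqrt{p(x-1)}$. Thus $(x-1)_+\le x^{p/2}/p$ for all $x\ge0$. Applying this to the eigenvalues of $A_n/(\zeta t)$, and using $1/p\le\varepsilon/\log4$, we get
\[
\hs{(A_n/t-\zeta I)_+}\le\frac{3\zeta}{2p}\sqrt N\le2.1\,\varepsilon\sqrt N.
\]
Substitution in \eqref{Eq:det} gives $\Rl\le R_{C,\ell}+tN+\varepsilon N(11.81h+11.3t)$, which implies the first inequality in \eqref{Eq:new}. The second follows from \eqref{Eq:tail} and $\varepsilon\le\frac13$.

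\medskip\noindent$(iii)$ Let $\chi_s=\tr A_s/\kappa\le1$ be the conditional probability that $X_{s+1}$ is accepted. For real $s>0$, let $g(s)$ be the value of $v\N_C(v)/\kappa$ at $v=3\kappa\beta/s$. The function $g$ is nonincreasing. Since $\beta+4\le3\beta$, Lemma~\ref{lem:A}(i) gives $\|\chi_s\|_{L^4}\le g(s)$ for integers $s\ge1$. A change of variables shows that
\[
G(s):=\int_0^sg=3\beta\,\Gamma(3\kappa\beta/s),\qquad\text{where}\quad\Gamma(v):=\int_v^\infty\frac{\N_C(u)}u\,du=\log\det(I+C/v).
\]
Hence $\E m=\sum_{s<n}\E\chi_s\le1+G(n)\le1+3\beta\,\Gamma(t)$.

By Proposition~\ref{impl}, an observation $X_{s'}$ with $s'>s+1$ is compared with $X_{s+1}$ exactly when $U_{s+1}<r_s(X_{s+1})$ and $U_{s'}<r_s(X_{s'})$. Given the first $s$ steps, these two events are independent and each has probability $\chi_s$. Counting also the $n$ diagonal entries,
\[
\E\,\mathsf{ev}\le n+n\sum_{s<n}\E\chi_s^2\le2n+n\int_0^ng^2
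=\frac{2\beta\kappa}t+\frac{3\beta^2}t\int_{3t}^\infty\N_C^2\le3\beta^2\Q_{2,C}(t).
\]

Let $m_s$ be the number of landmarks after $s$ steps. Charge $1+m_s$ units to each comparison with $X_{s+1}$; up to a constant, this covers its arithmetic. The comparisons among the landmarks alone are charged $(m^3-m)/6$ units, which covers the eigendecomposition up to a constant factor and $O(n)$ operations. Thus
\[
\E\,\mathsf{op}\lesssim n+n\sum_{s<n}\E[(1+m_s)\chi_s^2].
\]
The martingale $m_s-\sum_{i<s}\chi_i$ has variance at most $\sum_{i<s}\E\chi_i\le1+G(s)$, and $\|\sum_{i<s}\chi_i\|_{L^2}\le1+G(s)$. So $\|m_s\|_{L^2}\le2(1+G(s))$, and for $s\ge1$,
\[
\E[(1+m_s)\chi_s^2]\le(3+2G(s))\,g(s)^2.
\]
For $u\in[s-\frac12,s]$ we have $g(s)\le g(u)$ and, by concavity, $G(s)\le2G(u)$. Therefore
\[
n\sum_{s=1}^nG(s)g(s)^2\le4n\int_0^nGg^2\le\frac{36\beta^3}t\int_t^\infty\Gamma\,\N_C^2.
\]
Since $\Gamma(v)=\int_1^\infty\N_C(vz)\,dz/z$, Minkowski's inequality gives
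\[
\|\Gamma\|_{L^3(t,\infty)}\le\|\N_C\|_{L^3(t,\infty)}\int_1^\infty z^{-4/3}dz=3\|\N_C\|_{L^3(t,\infty)}.
\]
By H\"older's inequality, $\int_t^\infty\Gamma\N_C^2\le3\int_t^\infty\N_C^3$. We conclude that $\E\,\mathsf{op}\lesssim\beta^2\Q_{2,C}(t)+\beta^3\Q_{3,C}(t)$. Finally, $\N_C(v)^2\le\N_C(v)^3+(1\wedge\kappa/v)^2$ implies $\Q_{2,C}\le3\Q_{3,C}$.\qed

\begin{lemma}\label{lem:A}
Let $\beta\ge2$, $p\ge1$, $1\le s\le n$ and $v_s=\kappa(\beta+p)/s$. Then
\[
(i)\ \ \|\tr A_s\|_{L^p}\le v_s\N_C(v_s);\qquad\qquad(ii)\ \ \E\tr A_s^p\le\tfrac94v_s^p\,\N_C(v_s).
\]
\end{lemma}

\begin{proof}
Put $c=1/(\kappa(\beta+p))$ and $\gamma=1-(1-\eta)^p$. Since $(1-\eta)^{-p}=(1+1/\beta)^p\ge1+p/\beta$, we have $\gamma/\kappa\ge pc$.

$(i)$ Fix $i$ with $\lambda_i>0$, and let $Y_s=\inner{\phi_i}{B_s\phi_i}\in(0,1]$. By \eqref{Eq:Bstep}, $\Delta=Y_s-Y_{s+1}$ lies in $[0,\eta Y_s]$. By \eqref{Eq:mean},
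\[
\E_s\Delta=\frac\eta\kappa\inner{B_s\phi_i}{CB_s\phi_i}\ge\frac\eta\kappa\lambda_iY_s^2.
\]
Convexity on $[0,\eta Y_s]$ gives $(Y_s-\Delta)^p\le Y_s^p-(\gamma/\eta)Y_s^{p-1}\Delta$. Hence $\E_sY_{s+1}^p\le Y_s^p-pc\lambda_iY_s^{p+1}$. With $x_s=\|Y_s\|_{L^p}$, Jensen's inequality yields
\[
x_{s+1}\le x_s(1-pc\lambda_ix_s)^{1/p}\le x_s(1-c\lambda_ix_s)\le\frac{x_s}{1+c\lambda_ix_s}.
\]
As $x_0=1$, we get $1/x_s\ge1+sc\lambda_i$, that is, $x_s\le v_s/(v_s+\lambda_i)$. Now apply Minkowski's inequality to $\tr A_s=\sum_i\lambda_i\inner{\phi_i}{B_s\phi_i}$.

$(ii)$ We use the Lieb--Thirring inequality \citep{LT76,A90}: if $J$ is positive and bounded, $A$ is positive and trace class, and $p\ge1$, then $\tr(J^{1/2}AJ^{1/2})^p\le\tr(J^{p/2}A^pJ^{p/2})$. Take $J=I-\eta\,y_s\otimes y_s$, for which $J^p=I-\gamma\,y_s\otimes y_s$. By \eqref{Eq:Bstep}, the operators $A_{s+1}$, $C^{1/2}B_{s+1}C^{1/2}$ and $J^{1/2}A_sJ^{1/2}$ have the same nonzero eigenvalues. So $\tr A_{s+1}^p\le\tr A_s^p-\gamma\inner{y_s}{A_s^py_s}$, and \eqref{Eq:mean} gives
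\begin{equation}\label{Eq:drift}
\E_s\tr A_{s+1}^p\le\tr A_s^p-pc\tr A_s^{p+1}.
\end{equation}

Let $\psi(x)=x^p(p+1-px)$. For $0\le x\le1$,
\[
\psi(x)=x\big[x^{p-1}(p-(p-1)x)+x^{p-1}(1-x)\big]\le x(2-x)\le\frac94\cdot\frac x{1+x}.
\]
The final bound also holds for $x\ge1$, where $\psi\le1$. The eigenvalues of $A_s$ are dominated by those of $C$, because $B_s\preceq I$. Hence $\tr\psi(A_s/v_s)\le\frac94\N_C(v_s)$. Writing $b_s=\frac94v_s^p\N_C(v_s)$, this reads
\[
(p+1)\tr A_s^p-\frac p{v_s}\tr A_s^{p+1}\le b_s.
\]
Since $cv_s=1/s$, combining this with \eqref{Eq:drift} gives
\[
\E\tr A_{s+1}^p\le\Big(1-\frac{p+1}s\Big)\E\tr A_s^p+\frac{b_s}s.
\]
We finish by induction. If $s\le p+2$, then $v_s\ge\kappa\ge\lambda_1$, so $\tr A_s^p\le v_s^p\sum_i\lambda_i/v_s\le2v_s^p\N_C(v_s)\le b_s$. If the claim holds at some $s\ge p+1$, then
\[
\E\tr A_{s+1}^p\le(1-p/s)\,b_s\le(1+1/s)^{-p}b_s\le b_{s+1}.\qedhere
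\]
\end{proof}

\begin{lemma}\label{lem:T}
Let $\beta\ge2$. Then (i) $\E\hs{T_n}^2\le\frac54Nh^2$, and (ii) for $1\le p\le\beta$,
\[
\|t+\tr T_n\|_{L^p}\le t+\Big(1+\frac p\beta\Big)R_{C,\ell},\qquad
\big\|t+\hs{T_n}\big\|_{L^p}\le t+t\sqrt N+\Big(1+\frac p\beta\Big)\Big(1+\frac1\beta\Big)\sqrt Nh.
\]
\end{lemma}

\begin{proof}
We may assume $\Pi\ne0$. Write $T_{s+1}-T_s=d\,u\otimes u$, with $d\ge0$ and $u$ a unit vector in the range of $\Pi$. By \eqref{Eq:mean} and \eqref{Eq:Sstep},
\begin{equation}\label{Eq:d}
\E_s[d\,u\otimes u]=\Pi C/n,\qquad d\le(t+\inner u{T_su})/\beta.
\end{equation}
Since $\hs{T_{s+1}}^2-\hs{T_s}^2=2d\inner u{T_su}+d^2$, it follows that
\begin{equation}\label{Eq:Tdrift}
\E_s\hs{T_{s+1}}^2-\hs{T_s}^2\le\frac1n\Big[\Big(2+\frac1\beta\Big)\tr(T_s\Pi C)+\frac t\beta R_{C,\ell}\Big].
\end{equation}

$(i)$ Sum \eqref{Eq:Tdrift} over $s<n$, using $\E T_s=(s/n)\Pi C$. The result is at most $\frac54\hs{\Pi C}^2+\frac12tR_{C,\ell}\le\frac54hR_{C,\ell}\le\frac54Nh^2$, by \eqref{Eq:tail}.

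$(ii)$ We apply Proposition~\ref{growth} to
\[
V_s=t+\tr T_s\qquad\text{and}\qquad W_s=t+(t^2N+\hs{T_s}^2)^{1/2}.
\]
Both have increments in $[0,d]$, and $d\le(V_s\wedge W_s)/\beta$ by \eqref{Eq:d}. The conditional mean increment of $V_s$ is $R_{C,\ell}/n$. By concavity of the square root, \eqref{Eq:Tdrift} and \eqref{Eq:tail}, that of $W_s$ is at most
\[
\frac1n\cdot\frac{(2+1/\beta)\hs{T_s}\sqrt Nh+tNh/\beta}{2(t^2N+\hs{T_s}^2)^{1/2}}\le\frac1n\Big(1+\frac1\beta\Big)\sqrt Nh.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

The hard instances consist of many orthogonal planes. To reconstruct within a plane, an algorithm has to learn a hidden sign, and for that it must compare two observations from that plane. We show that rare planes are expensive to find among frequent ones. By scaling, assume $\kappa=1$. Write $N=\N_\mu(t)$ and $\bar\mu_j=\sum_{i>j}\mu_i$.

\medskip\noindent\emph{Step 1: the instances.} For each $g\ge1$, introduce a \emph{heavy} label of mass $\mu_{4g+1}$ and a \emph{light} label of mass $\mu_{4g+1}\wedge t$. These masses sum to at most $\frac12$. Give the remaining mass to a label $0$, and call the resulting distribution $\omega$. The discrete space $\X$ consists of the point $0$ and the points $(a,b)$, where $a\ne0$ is a label and $b\in\{0,1\}$. To generate $X_i$, draw a label $a_i\sim\omega$ and an independent uniform bit $b_i$. Set $X_i=0$ if $a_i=0$, and $X_i=(a_i,b_i)$ otherwise.

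Given signs $\sigma_a\in\{-1,1\}$, let the kernel vanish between points with different labels, let $k(0,0)=\mu_1$, and let the two points with label $a\ne0$ have the Gram matrix
\[
\mathbf G_a=\begin{pmatrix}1&\sigma_a/2\\ \sigma_a/2&1\end{pmatrix}.
\]
Label $0$ contributes one eigenvalue of $C$, which is at most $\mu_1$. A label $a\ne0$ contributes $3\omega_a/4$ and $\omega_a/4$. Each $g$ thus contributes four eigenvalues bounded by $\mu_{4g+1}$, and we match them with $\mu_{4g-2},\dots,\mu_{4g+1}$. So every choice of signs gives a member of $\mathcal P_\mu$. We draw the signs independently and uniformly, and bound the average error from below.

The total mass $M$ of the light labels satisfies
\begin{equation}\label{Eq:M}
M\ge\frac14\sum_{i\ge5}(\mu_i\wedge t)\ge\frac{tN-4t}4\ge\frac{tN}8\ge t.
\end{equation}
Let $\pi(d)$ be the mass that remains after the $d$ most likely labels are removed. Then $\pi(0)=1$. Considering light and heavy labels separately gives
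\[
\pi(d)\ge M-dt,\qquad\pi(d)\ge\sum_{g>d}\mu_{4g+1}\ge\tfrac14\bar\mu_{4d+4}.
\]
Put $D=\lfloor(M/t+1)/2\rfloor\ge1$ and $\Lambda=\sum_{0\le d<D}\pi(d)\ge1$. Then $\pi(D-1)\ge Dt$, and $D\ge M/(3t)\ge N/24$. By Proposition~\ref{integral}, and since $12d\ge4d+4$ for $d\ge1$,
\begin{equation}\label{Eq:Lambda}
t\,\Q_{2,\mu}(t)\le1+8\sum_{j<12D}\bar\mu_j\le1+96\sum_{d<D}\bar\mu_{12d}\le385\,\Lambda.
\end{equation}

\noindent\emph{Step 2: a more informative oracle.} To \emph{open} an index $i$ means to disclose $a_i$ and, if $a_i\ne0$, the sign $\sigma_{a_i}$. The indices $1,\dots,n$ are initially closed. Add an open index $0$ with $a_0=0$, and treat a diagonal request $(i,i)$ as the request $(i,0)$. On a request $(i,j)$, the oracle says whether $a_i=a_j$, and if so it opens both indices. It then opens any index that has taken part in $D$ requests. The \emph{transcript} consists of these answers and disclosures, all the bits $b_i$, and the internal randomness of the algorithm. It determines the requested kernel values, and therefore the next request or the output.

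Suppose that at some stage $i$ is closed and has taken part in $d$ requests, so that $d<D$. All of them were answered negatively. Keep all variables other than $a_i$ fixed. The values of $a_i$ that produce the same transcript are exactly those that differ from the labels of the at most $d$ partners of $i$. Hence, for any set $E$ of labels,
\begin{equation}\label{Eq:post}
\Pr\{a_i\in E\mid\text{transcript},\,(a_j)_{j\ne i}\}\le\omega(E)/\pi(d).
\end{equation}

\noindent\emph{Step 3: few light labels are disclosed.} We claim that the light labels disclosed by the end have expected total mass at most $M/2$. If $n\le1/(2t)$ this is immediate: the expected number of light observations is $nM$, and each light label has mass at most $t$.

Otherwise, the expected number $\bar q$ of requests satisfies $\bar qt\le\Lambda/8$, by \eqref{Eq:Lambda}. For $0\le d<D$, let $e_d$ be the expected number of indices that enter their $(d+1)$th request while closed. Let $l_d$ be the expected number of such indices with a light label. Each request involves two indices, so $\sum_de_d\le2\bar q$. Applying \eqref{Eq:post} just before each request gives $\pi(d)l_d\le Me_d$. Both $\pi(d)$ and $l_d$ are nonincreasing in $d$. With $\bar l=D^{-1}\sum_{d<D}l_d$, Chebyshev's sum inequality yields
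\begin{equation}\label{Eq:cheb}
\Lambda\,\bar l\le\sum_{d<D}\pi(d)\,l_d\le2M\bar q.
\end{equation}

A light label can be disclosed for the first time in only two ways. The first is that a closed index with this label enters its $D$th request. The expected number of such events is $l_{D-1}\le\bar l$. The second is that two closed indices $i,j$ with this label are compared. Apply \eqref{Eq:post} to $j$ with $E=\{a_i\}$. Given the preceding transcript, a request between closed indices is a light match with probability at most
\[
\Pr\{a_i\text{ is light}\mid\text{transcript}\}\cdot\frac t{\pi(D-1)}\le\frac1D\Pr\{a_i\text{ is light}\mid\text{transcript}\}.
\]
Summing over requests, the expected number of these matches is at most $D^{-1}\sum_dl_d=\bar l$. By \eqref{Eq:cheb}, the expected disclosed light mass is at most $2\bar lt\le4M\bar qt/\Lambda\le M/2$, as claimed.

\medskip\noindent\emph{Step 4: undisclosed labels are poorly reconstructed.} Fix a light label $a$. Let $F:\R^2\to\Hk$ map the standard basis to $\Phi((a,0))$ and $\Phi((a,1))$, so that $F^*F=\mathbf G_a$. Let $\mathbf H$ be the $2\times2$ matrix whose entry $H_{bb'}$ is the sum of the $A_{ij}$ with $X_i=(a,b)$ and $X_j=(a,b')$. Features with different labels are orthogonal, so the projection of $\hat PF$ onto the range of $F$ is $F\mathbf H\mathbf G_a$. As $\mathbf G_a\succeq\frac12I$, the two points with label $a$ contribute to $R(\hat P)$ at least
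\[
\frac{\omega_a}2\hs{F(\mathbf G_a^{-1}-\mathbf H)\mathbf G_a}^2\ge\frac{\omega_a}{16}\hs{\mathbf G_a^{-1}-\mathbf H}^2.
\]
Flipping $\sigma_a$ preserves the joint law of the signs, the sample and the internal randomness. On the event that $a$ is never disclosed, it also preserves the transcript, this event and $\mathbf H$. Both off-diagonal entries of $\mathbf G_a^{-1}$ equal $-2\sigma_a/3$, so the average of $\hs{\mathbf G_a^{-1}-\mathbf H}^2$ over the two signs is at least $8/9$. The expected contribution of $a$ is therefore at least $\frac{\omega_a}{18}\Pr\{a\text{ is never disclosed}\}$. Summing over light labels, Step 3 and \eqref{Eq:M} give an average error of at least $M/36\ge tN/288$.\qed

\subsection{Proof of Corollary~\ref{minimax}}

For the lower bound, put $t=t_*/4000$. If $t_*=\kappa/n$, then $n\le\kappa/(2t)$. Otherwise $\Q_{2,\mu}(t_*)=q$ by continuity, and so $\Q_{2,\mu}(t)\ge4000q$. In both cases Theorem~\ref{lower} gives $\mathcal M_\mu\gtrsim t_*\N_\mu(t_*)$. Next, take orthogonal features of squared norm $\sum_j\mu_j$, with probabilities proportional to $\mu_i$. Then $\lambda_i=\mu_i$, which shows that $\mathcal M_\mu\ge\sum_{i>\ell}\mu_i$.

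For the upper bound, put $t_1=t_*\vee\mu_{\ell+1}$. If $t_1>\kappa/8$, the output $\hat P=0$ has error at most $\sum_i\mu_i\le9t_1\N_\mu(t_1)$. Otherwise, run our method on $n'=\lfloor\kappa/(8t_1)\rfloor\le n$ observations with $t=2\kappa/n'\in[16t_1,32t_1]$, so that $\beta=2$. Since $\N_C\le\N_\mu$, Theorem~\ref{main} gives
\[
\E\,\mathsf{ev}\le12\Q_{2,\mu}(t)\le\Q_{2,\mu}(t_1)\le q,\qquad\E\Rl\le165\,t_1\N_\mu(t_1).
\]
If $t_1=t_*$, we are done. If $t_1=\mu_{\ell+1}$, then $t_1\N_\mu(t_1)\le\ell\mu_{\ell+1}+\sum_{i>\ell}\mu_i\le2\sum_{i>\ell/2}\mu_i$. Finally, at most $2\N_\mu(t_*)$ of the $\mu_i$ exceed $t_*$, so $\ell\ge2\N_\mu(t_*)$ implies $t_1=t_*$.\qed

\subsection{Proof of Corollary~\ref{poly}}

For any summable sequence $\mu$, $\N_\mu(v)$ is within a factor of two of $\sum_i(1\wedge\mu_i/v)$. If $\mu_i=ci^{-\alpha}$, this gives $\N_\mu(v)\asymp v^{-1/\alpha}$ for $v\le\kappa$ and $\N_\mu(v)\asymp1/v$ for $v\ge\kappa$. Integrating, we obtain for small $t$
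\[
\Q_{j,\mu}(t)\asymp\Psi_j(1/t),\qquad\int_t^\infty\N_\mu(v)\frac{dv}v\asymp t^{-1/\alpha}.
\]
Take $c=\bar A$ and note that $\lambda_{\ell+1}\lesssim1/\nu$. Parts (i) and (ii) then follow from Theorem~\ref{main} with $\beta=2$.

For (iii), take $c\le\bar A$ small enough that $\sum_i\mu_i\le\kappa$, and let $t=K/\nu$. For a large constant $K$ and all large $\nu$, we have $\N_\mu(t)\ge8$, and $t\N_\mu(t)/288$ exceeds the assumed error bound. By Theorem~\ref{lower}, the worst-case expected number of requests exceeds $\Q_{2,\mu}(t)/4000\asymp\Psi_2(\nu)$, where the constant depends on $K$.\qed

\subsection{Proof of Corollary~\ref{expo}}

If $\mu_i=ce^{-\tau i}$, the same comparison gives $\N_\mu(v)\asymp\log(1+\kappa/v)$. Hence, for small $t$, $\Q_{j,\mu}(t)\asymp1/t$ and $\int_t^\infty\N_\mu(v)\,dv/v\asymp\log^2(1/t)$. Again $\lambda_{\ell+1}\lesssim1/\nu$, so (i) and (ii) follow from Theorem~\ref{main}. Part (iii) follows from Theorem~\ref{lower} with $t=K/\nu$, as in the preceding proof.\qed

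\section{Conclusions}

The accuracy guaranteed for Nystr\"om KPCA does not require comparing every observation with every landmark. A single pass with early rejection satisfies a smaller error bound. Its number of kernel evaluations is governed by the integral of the squared effective dimension, and no evaluation algorithm does better by more than a constant factor on the corresponding spectral class.

Several questions remain. The arithmetic cost is shown to be optimal only when $\Q_3\lesssim\Q_2$, as happens for exponential decay and for $\alpha>3$. The lower bound does not cover methods that use the coordinates of the data, such as random features. Finally, like \citet{SSRR19}, we have worked with the uncentered covariance operator, and it would be natural to extend the analysis to the centered setting of \citet{SS22}.

\appendix
\section{Technical Results}

\begin{proposition}\label{growth}
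Let $(V_s)_{s=0}^n$ be an adapted process with $V_0>0$ deterministic. Suppose that $0\le V_{s+1}-V_s\le V_s/\beta$ and $\E_s[V_{s+1}-V_s]\le b/n$ for a constant $b$. Then, for $1\le p\le\beta$,
\[
\|V_n\|_{L^p}\le V_0+(1+p/\beta)\,b.
\]
\end{proposition}

\begin{proof}
Let $\Delta=V_{s+1}-V_s$. By convexity on $[0,V_s/\beta]$, and since $e^x-1\le x(1+x)$ on $[0,1]$,
\[
V_{s+1}^p\le V_s^p+\beta\big((1+1/\beta)^p-1\big)V_s^{p-1}\Delta\le V_s^p+p(1+p/\beta)V_s^{p-1}\Delta.
\]
Put $x_s=\|V_s\|_{L^p}$ and $b'=(1+p/\beta)b/n$. Taking expectations and using Jensen's inequality gives $x_{s+1}^p\le x_s^p+pb'x_s^{p-1}\le(x_s+b')^p$. Hence $x_n\le x_0+nb'$.
\end{proof}

\begin{proposition}\label{integral}
Let $\mu_1\ge\mu_2\ge\dots\ge0$ be summable, and let $\bar\mu_j=\sum_{i>j}\mu_i$. For every $t>0$,
\[
\int_t^\infty\N_\mu(v)^2\,dv\le8\sum_{0\le j<\N_\mu(t)/2}\bar\mu_j.
\]
\end{proposition}

\begin{proof}
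For every integer $j\ge0$ we have $\N_\mu(v)\le j+\bar\mu_j/v$. Taking $j=\lfloor y/2\rfloor$ shows that $\N_\mu(v)>y$ implies $v<2\bar\mu_{\lfloor y/2\rfloor}/y$. With $|\cdot|$ denoting Lebesgue measure,
\[
\int_t^\infty\N_\mu(v)^2dv=\int_0^{\N_\mu(t)}2y\,\big|\{v>t:\N_\mu(v)>y\}\big|\,dy\le4\int_0^{\N_\mu(t)}\bar\mu_{\lfloor y/2\rfloor}\,dy\le8\sum_{0\le j<\N_\mu(t)/2}\bar\mu_j.\qedhere
\]
\end{proof}

\end{document}
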